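# POSTERIOR INFERENCE FOR LOG-SPLINE MODELS WITH ARBITRARILY MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

Let a random sample of size $n$ be analyzed by means of an exponential family, which need not contain the true distribution. Suppose that the posterior is proper and that the log prior density is Lipschitz, as it is for flat and conjugate priors. It is shown that the posterior law of the probability of a set lies between two beta laws, which are determined by one-sided approximations to its indicator. For log-spline models with arbitrary, possibly data-dependent knots, the posterior is coupled to the Bayesian bootstrap with an error bound that does not involve the number of parameters. These results give finite-sample bounds on the coverage of credible bounds for quantiles, valid for every continuous distribution. They also give a Bernstein–von Mises theorem for the distribution function when the Lipschitz constant and the number of observations per knot interval are $o(\sqrt n)$. For equally spaced knots and a continuous positive density, a conjecture of Stone and its posterior analogue are proved with no upper bound on the number of knots, provided that the estimate or posterior exists. Finally, for the Brownian motion prior on the log-density and a bounded true density, the Bernstein–von Mises theorem for the distribution function holds if and only if that function is uniformly smooth in the sense of Zygmund. In particular, it holds for every continuous density.

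*Key words and phrases.* Functional inference, exponential families, B-splines, Bayesian bootstrap, Bernstein–von Mises theorem, Pólya urn.

**1. Introduction.** Let $Y_1,\dots,Y_n$ be a random sample from an unknown distribution $P$ on the line, having distribution function $F$ and quantile function $Q$. Let $P_n$, $F_n$ and $Q_n$ be their empirical versions. A $J$-dimensional space $\mathscr S$ of functions that contains the constants determines an exponential family of densities $f_\theta\propto e^\theta$, $\theta\in\mathscr S$. When $\mathscr S$ consists of splines, this is a log-spline model.

Stone (1990) proposed to treat such a family only as an approximation, to let $J$ grow with $n$, and to apply the usual parametric methods to the density, $F$ and $Q$. He justified this for equally spaced knots, a continuous positive density on a compact interval, and $J=o(n^{1/2-\varepsilon})$. He conjectured that the fitted distribution function is within $o_P(n^{-1/2})$ of $F_n$ when its bias is negligible. He also described simulations in which the knots were placed at order statistics and their randomness was ignored. There the confidence bounds for quantiles behaved like the distribution-free bounds, whenever the latter existed.

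The restriction on $J$ enters through a quadratic approximation to the log-likelihood. We will show that posterior inference about $F$ and $Q$ needs neither this approximation nor the restriction. We first describe the results informally, taking the prior to be flat and assuming that the posterior is proper.

Let $A$ be a set, and let $s^-\le 1_A\le s^+$ with $s^\pm$ bounded members of $\mathscr S$. Set $k^\pm=\sum_i s^\pm(Y_i)$. We will show that, under the posterior,

$$\mathrm{Beta}(k^-,n-k^-)\preceq P_\theta(A)\preceq \mathrm{Beta}(k^+,n-k^+),$$

where $\preceq$ is stochastic order. This holds for every sample, in every exponential family of any dimension on any sample space.

Consider next a log-spline model of order $q$ with at most $N$ observations in each knot interval. The knots may depend on the data. Every posterior quantile of $Q_\theta(p)$ then lies within $qN$ places of an explicit order statistic. Hence, for every continuous $F$, the coverage of a credible bound for $Q(p)$ differs from its nominal level by at most

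$$\frac{qN+1}{\sqrt{np(1-p)}}.$$

Moreover, the posterior can be coupled to the Bayesian bootstrap distribution function $D$ of Rubin (1981) so that

$$\|F_\theta-D\|_\infty=O_P\Big(\frac{N+\log n}{n}\Big).$$

Thus the Bernstein–von Mises theorem for $F$ holds when $N=o(\sqrt n)$, even if $F$ is singular. These bounds improve as knots are added.

For equally spaced knots and a continuous positive density, we also treat the range in which $N$ is not $o(\sqrt n)$. This gives Stone's conjecture and the Bernstein–von Mises theorem under his bias condition, with no upper bound on $J$ beyond existence of the estimate or posterior. (Stone expected the conjecture to be easy for the values of $J$ that he allowed.)

The results extend to priors whose log density has Lipschitz constant $o(\sqrt n)$ in the directions of the spline approximations to step functions. For suitable proper priors of this kind, $J$ may be far larger than $n$. For the Jeffreys prior on histograms the constant is of order $J$, and the conclusion does fail when $J$ is of order $\sqrt n$. In that example the obstacle comes from the prior.

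The method also applies to a standard prior with $J=\infty$, under which the log-density is a Brownian motion on $[0,1]$, up to normalization. Among distributions having a bounded density, we will show that the Bernstein–von Mises theorem for $F$ holds exactly when

$$F(y+h)-2F(y)+F(y-h)=o(h)\quad\text{uniformly in } y .$$

So it holds for every continuous density, including those that vanish on intervals, and it fails when the density has a jump.

The reason for these results is simple. By a theorem of Diaconis and Ylvisaker (1979), under the flat prior the predictive distribution of the next observation agrees with the empirical distribution on $\mathscr S$. If the two agreed on all functions, the future observations would form the Pólya urn of Blackwell and MacQueen (1973), whose limit is $D$. We run the two sequences with the same random numbers and show that they stay together. The representation of a posterior by future observations goes back to Doob (1949); see Fortini and Petrone (2020) and Fong, Holmes and Walker (2023). The exponential identity in Lemma 1 below has the form of the identity of Cifarelli and Regazzini (1990) for the Dirichlet process. The beta bounds are a posterior counterpart of the Chebyshev–Markov inequalities [Karlin and Studden (1966)].

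Normal approximation with a growing number of parameters was studied by Portnoy (1988), Ghosal (2000) and Katsevich (2025), under conditions of the type $J^2=o(n)$ or stronger. Bernstein–von Mises theorems for functionals of a density, or for $F$, were obtained by Rivoirard and Rousseau (2012), Castillo and Nickl (2014) and Castillo and Rousseau (2015). For priors on the log-density, these authors first localize the posterior, at a suitable rate, around a smooth positive density. The translation of the parameter in Lemma 1 and the use of Laplace transforms in Theorem 2 follow their method, but here there is no localization. Rosa (2026) obtains semiparametric Bernstein–von Mises theorems by Stein's method, with applications to exponential families under log-Lipschitz priors. For sup-norm posterior rates see Castillo (2014) and Naulet (2022), and for the analogue of Stone's conjecture for linear spline projections see Giné and Nickl (2010). Outside the case of histograms with Dirichlet priors, where the posterior is explicit, the finite-sample inequalities and the coupling appear to be new. So does the characterization for the Brownian prior.

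We make no claim that the posterior of the whole parameter vector is nearly normal, and Brownian motion is the only Gaussian prior treated. The results are stated in Section 2 and proved in Sections 3 through 7.

**2. Statement of results.** Let $\nu$ be a nonzero $\sigma$-finite measure on a measurable space $\mathscr Y$. Let $\mathscr S$ be a space of real measurable functions on $\mathscr Y$ that contains the constants and has finite dimension $J\ge2$. Let $\Theta$ be the set of $\theta\in\mathscr S$ with $\int e^\theta d\nu<\infty$, two functions being identified if they differ by a constant. Set

$$f_\theta=e^\theta\Big/\int e^\theta d\nu,\qquad dP_\theta=f_\theta\,d\nu .$$

We write $Pg=\int g\,dP$.

A prior is a positive measurable function $\pi$ on $\Theta$, not necessarily integrable. The posterior $\Pi$ has density proportional to $\pi(\theta)\prod_1^n f_\theta(Y_i)$ with respect to $(J-1)$-dimensional Lebesgue measure. *In every statement about the posterior it is assumed to be proper*; in limit theorems, this is required with probability tending to one. The objects $\nu$, $\mathscr S$ and $\pi$ may depend on $n$. In Theorems 1 and 3 they may also depend on the sample.

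For bounded $s\in\mathscr S$, let $\lambda(s)\in[0,\infty]$ be the least number such that

$$|\log\pi(\theta+us)-\log\pi(\theta)|\le\lambda(s)|u|,\qquad\theta\in\Theta,\ u\in\mathbb R .$$

For the flat prior, $\lambda(s)=0$. For the conjugate prior $\pi(\theta)=\exp\int\log f_\theta\,d\mu$, with $\mu$ a finite measure, $\lambda(s)\le\mu(\mathscr Y)(\sup s-\inf s)$.

Let $\beta(a)$ denote the $\mathrm{Beta}(a,n-a)$ law. It is understood to be the unit mass at 0 if $a\le0$ and at 1 if $a\ge n$.

THEOREM 1. *Fix the sample and a measurable set $A$, and let $\theta$ have distribution $\Pi$.*

(i) *Let $s\in\mathscr S$ be bounded. If $s\ge1_A$ $\nu$-a.e., then $P_\theta(A)\preceq\beta(nP_ns+\lambda(s))$. If $s\le1_A$ $\nu$-a.e., then $P_\theta(A)\succeq\beta(nP_ns-\lambda(s))$.*

(ii) *Suppose that the prior is flat, $\nu$ is finite and the members of $\mathscr S$ are bounded. Set $k^+=\inf\{nP_ns: s\in\mathscr S,\ s\ge1_A\ \nu\text{-a.e.}\}$. Along some sequence of reference measures of the form $\exp(T1_A)\,d\nu$, the posterior law of $P_\theta(A)$ converges to $\beta(k^+)$.*

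(iii) *Suppose that the prior is flat, and let $B=(B_1,\dots,B_l)$ be nonnegative members of $\mathscr S$ with sum 1. If $X$ has the Dirichlet law with parameter $nP_nB$, then $E\varphi(P_\theta B)\le E\varphi(X)$ for every continuous convex function $\varphi$ on the simplex.*

Part (ii) shows that, for the flat prior, (i) cannot be improved without using information about $\nu$. Part (iii) applies, for example, to tensor-product B-splines and to linear finite elements in any dimension.

From now on $Y_1,\dots,Y_n$ are independent with distribution $P$. A posterior law is said to *converge* to a given law if their bounded Lipschitz distance, relative to the supremum norm, tends to zero in probability. The symbols $O_P$ and $o_P$ refer to the joint law of the sample and the posterior draw. Set $d_n(g)=\inf_{s\in\mathscr S}\|g-s\|_\infty$.

THEOREM 2. *Let $P$ be arbitrary. Let $\mathscr G$ be a uniformly bounded class of measurable functions whose sup-norm covering numbers $\mathscr N(\varepsilon)$ satisfy $\int_0^1\sqrt{\log\mathscr N(\varepsilon)}\,d\varepsilon<\infty$. Suppose that*

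$$\sup_{g\in\mathscr G}d_n(g)=o(n^{-1/2}),\qquad d_n(gg')\to0\quad\text{for } g,g'\in\mathscr G,$$

*and that $\lambda(s)\le\lambda_n\|s\|_\infty$ for bounded $s\in\mathscr S$, where $\lambda_n=o(\sqrt n)$. Then the posterior law of $\sqrt n(P_\theta-P_n)g$, $g\in\mathscr G$, converges to that of the $P$-Brownian bridge.*

For example, let $\mathscr G$ be a Hölder ball of smoothness $p>d/2$ on $[0,1]^d$, and use the conjugate prior with $\mu$ and $\nu$ equal to Lebesgue measure. The theorem applies to polynomials whose degree grows at any rate faster than $n^{1/(2p)}$.

Now let $\mathscr Y$ be an interval, possibly unbounded, and let $F_\theta$ and $Q_\theta$ be the distribution and quantile functions of $P_\theta$. The Bayesian bootstrap $D$ puts Dirichlet$(1,\dots,1)$ weights on $Y_1,\dots,Y_n$; we use the same letter for its distribution function. Let $\mathbb B$ be the standard Brownian bridge. We say that the *Bernstein–von Mises property* holds if the posterior law of $\sqrt n(F_\theta-F_n)$ converges to the law of $\mathbb B\circ F$. By Lo (1987), the conditional law of $\sqrt n(D-F_n)$ has this limit.

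Given an order $q\ge1$ and knots $t_1<\dots<t_K$, $K\ge q$, set $t_j=-\infty$ for $j\le0$ and $t_j=\infty$ for $j>K$. The knot intervals are $[t_j,t_{j+1})\cap\mathscr Y$, $0\le j\le K$. For $1\le j\le K-q+1$, the *step* $s_j$ is the nonincreasing spline of order $q$ that equals 1 on $(-\infty,t_j)$ and 0 on $[t_{j+q-1},\infty)$. If $q\ge2$, then $-s_j'$ is the B-spline of order $q-1$ with knots $t_j,\dots,t_{j+q-1}$ and integral 1. Set $s_j=0$ for $j\le0$ and $s_j=1$ for $j>K-q+1$.

By a log-spline model we mean a model for which $\mathscr S$ contains the steps. This includes splines on a compact interval, and cubic splines on $\mathbb R$ with linear tails.

THEOREM 3. (i) *Fix the sample. Suppose that for each left half-line $A$, open or closed, there are $s^\pm\in\mathscr S$ such that $\lambda(s^\pm)\le\lambda$ and*

$$-1\le s^-\le1_A\le s^+\le2,\qquad nP_n(s^+-s^-)+2\lambda\le r. \tag{1}$$

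*Then $\theta\sim\Pi$ and $D$ can be coupled so that*

$$\Pr\big(\|F_\theta-D\|_\infty>4z/n\big)\le8ne^{-z/42},\qquad z\ge r .$$

(ii) *Consider a log-spline model of fixed order $q$ in which each knot interval contains at most $N$ observations and $\lambda(s_j)\le\lambda$ for all $j$. Then* (i) *applies with $r=(2q-1)N+2\lambda$. If $N+\lambda=o_P(\sqrt n)$, the Bernstein–von Mises property holds.*

(iii) *In the setting of* (ii), *let $d\ge qN+\lambda$ be an integer and let $p,\alpha\in(0,1)$. Let $\tilde Q$ be the posterior $(1-\alpha)$-quantile of $Q_\theta(p)$, and let $k$ be the least integer with $\Pr(\mathrm{Bin}(n-1,p)<k)\ge1-\alpha$. Then*

$$Y_{(k-d)}\le\tilde Q\le Y_{(k+d)},$$

*where $Y_{(i)}=-\infty$ for $i<1$ and $Y_{(i)}=\infty$ for $i>n$. If these hypotheses hold almost surely with a nonrandom $d$, and $F$ is continuous, then*

$$\big|\Pr(Q(p)\le\tilde Q)-(1-\alpha)\big|\le\frac{d+1}{\sqrt{np(1-p)}} .$$

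If $\nu$ has no atoms, then $\|F_\theta-D\|_\infty$ is at least half the largest Dirichlet weight, which is of order $n^{-1}\log n$. The coupling therefore has the best possible order when $N+\lambda=O(\log n)$.

We turn to the setting of Stone (1990). Here $\mathscr Y=[0,1]$, $\nu$ is Lebesgue measure, and $\mathscr S$ is the space of splines of fixed order $q$ with equally spaced simple knots. Let $B_1,\dots,B_J$ be its B-spline basis. Suppose that $P$ has a continuous positive density $f$, and set

$$\delta=\inf_{s\in\mathscr S}\|s-\log f\|_\infty,\qquad\lambda=\max_j\lambda(B_1+\dots+B_j).$$

The nonzero steps are among these partial sums. Let $\hat F$ be the maximum-likelihood estimate of $F$.

THEOREM 4. *In this setting, suppose that $J\to\infty$.*

(i) *If $\delta/J=o(n^{-1/2})$, then $\|\hat F-F_n\|_\infty=o_P(n^{-1/2})$ on the event that $\hat F$ exists.*

(ii) *If $\delta/J=o(n^{-1/2})$ and $\lambda=o(\sqrt n)$, there is a coupling with $\|F_\theta-D\|_\infty=o_P(n^{-1/2})$. The Bernstein–von Mises property holds, and the posterior law of $\sqrt n(Q_\theta-Q_n)$ on $(0,1)$ converges to that of $\mathbb B/f(Q)$.*

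(iii) *If $J\log J+J\lambda=o(n)$, then*

$$\|f_\theta-f\|_\infty=O_P\big(\delta+\sqrt{J\log(J)/n}+J\lambda/n\big).$$

Suppose that $\delta=O(J^{-p})$ for some $p>0$, that $\lambda$ is bounded and that $J\asymp(n/\log n)^{1/(2p+1)}$. Then (ii) applies, and (iii) gives the optimal rate $(\log(n)/n)^{p/(2p+1)}$.

In this setting the flat posterior is proper whenever $\hat F$ exists. By the criterion in Stone (1990, Section 2), this is so if every knot interval contains $q$ distinct observations, an event whose probability tends to one when $J\log J=o(n)$. A proper prior gives an almost surely proper posterior for every $J$. For example, let the first differences of the B-spline coefficients be independent Laplace or Student variables with scale $\tau$. Adding a partial sum of B-splines changes only one difference, so $\lambda=O(1/\tau)$ whatever $J$ may be.

The condition $\lambda=o(\sqrt n)$ cannot be weakened to $O(\sqrt n)$. For $q=1$, the Jeffreys prior has $\lambda\le J/2$, and the posterior law of $F_\theta(t)$ at a knot $t$ is beta with mean $(nF_n(t)+Jt/2)/(n+J/2)$. If $J/\sqrt n\to c>0$, the limiting law is shifted by $c(t-F(t))/2$.

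THEOREM 5. *Let $f_\theta=e^\theta/\int_0^1e^\theta$, where under the prior $\theta/\sigma$ is standard Brownian motion on $[0,1]$ and $\sigma>0$ is fixed. Suppose that $P$ has a bounded density on $[0,1]$. Then the Bernstein–von Mises property holds if and only if*

$$\sup_{h\le y\le1-h}|F(y+h)-2F(y)+F(y-h)|=o(h)\quad\text{as } h\downarrow0. \tag{2}$$

*In that case there is a coupling with $\|F_\theta-D\|_\infty=o_P(n^{-1/2})$.*

Condition (2) is uniform smoothness in the sense of Zygmund (1945).

**3. Proof of Theorem 1.** Fix the sample, and with it the model and the prior. Draw $\theta$ from $\Pi$ and, given $\theta$, draw $Y_{n+1},Y_{n+2},\dots$ independently from $P_\theta$. For $m\ge n$, let $P_m$ be the empirical distribution of $Y_1,\dots,Y_m$, let $E_m$ denote conditional expectation given these variables, and set $\bar P_m=E_mP_\theta$. Then $\bar P_m$ is the conditional law of $Y_{m+1}$, and $P_mg\to P_\theta g$ almost surely for each bounded $g$.

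The conditional density $p_m$ of $\theta$ is proportional to $\pi(\theta)\prod_1^mf_\theta(Y_i)$. If $s\in\mathscr S$ is bounded, then $\Theta+us=\Theta$ and

$$\frac{p_m(\theta+us)}{p_m(\theta)}=\frac{\pi(\theta+us)}{\pi(\theta)}\exp\big(umP_ms-m\log P_\theta e^{us}\big). \tag{3}$$

LEMMA 1. *For bounded $s\in\mathscr S$, real $u$ and $m\ge n$,*

$$\big|\log E_m\exp\big(umP_ms-m\log P_\theta e^{us}\big)\big|\le|u|\lambda(s) \tag{4}$$

*and*

$$|\bar P_ms-P_ms|\le\lambda(s)/m. \tag{5}$$

PROOF. By translation invariance of Lebesgue measure, the left side of (3) has $E_m$-expectation 1. This gives (4). Divide by $|u|$ and let $u\to0$ to get (5). □

We now prove (i). The second assertion follows from the first, applied to $A^c$ and $1-s$. For the first, set $a=nP_ns+\lambda(s)$. We can assume that $a<n$ and $\nu(A)>0$, and then $s$ is not constant.

Condition on the line through $\theta$ in the direction $s$. The density $p_n$ is integrable on almost every such line. Let $G(\theta)$ be the conditional probability of the half-line $\{\theta+us:u<0\}$. Then $G(\theta)$ is uniform on $(0,1)$.

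Set $x=P_\theta(A)>0$ and $\rho(u)=e^{au}(1-x+xe^u)^{-n}$. Since $s\ge1_A$, it follows from (3) that

$$\frac{p_n(\theta+us)}{p_n(\theta)}\le\rho(u)\quad(u>0),\qquad\frac{p_n(\theta+us)}{p_n(\theta)}\ge\rho(u)\quad(u<0).$$

In particular $\rho$ is integrable on $(-\infty,0)$, which forces $x<1$ and $a>0$. Moreover,

$$\frac{1-G(\theta)}{G(\theta)}\le\frac{\int_0^\infty\rho}{\int_{-\infty}^0\rho}.$$

The substitution $v=xe^u/(1-x+xe^u)$ sends $u=0$ to $v=x$ and turns $\rho(u)\,du$ into a multiple of $v^{a-1}(1-v)^{n-a-1}dv$. Hence $G(\theta)\ge I(x)$, where $I$ is the distribution function of $\beta(a)$. Thus $P_\theta(A)\le I^{-1}(G(\theta))$, and the right side has law $\beta(a)$.

To prove (ii), assume that $\nu(\mathscr Y)=1$. For $T\ge1$ set

$$\phi_T(\theta)=nP_n\theta-\frac nT\log\int e^{T(\theta+1_A)}d\nu .$$

With reference measure $\exp(T1_A)\,d\nu$, the integral of the likelihood is $Z(T)=T^{J-1}\int e^{T\phi_T}$. The posterior mean of $nP_\theta(A)$ is $-Z'(T)/Z(T)$.

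As $T\to\infty$, $\phi_T(\theta)$ decreases to $nP_n\theta-n\operatorname{ess\,sup}(\theta+1_A)$, whose supremum over $\theta$ is $-k^+$. Since $\phi_1$ is concave and $e^{\phi_1}$ is integrable, the upper level sets of $\phi_1$ are compact. Therefore $\max\phi_T\downarrow-k^+$. Now

$$Z(T)\le T^{J-1}e^{(T-1)\max\phi_T}Z(1),$$

so $\liminf[-T^{-1}\log Z(T)]\ge k^+$ and hence $\limsup[-Z'/Z]\ge k^+$. By (i), all these posterior laws are stochastically below $\beta(k^+)$. Along some sequence their means tend to its mean, and along that sequence they converge to it.

To prove (iii), let $g(k)$ be the expectation of $\varphi$ under the Dirichlet law with parameter $k$. Let $e_j$ be the $j$th unit vector, and suppose that $\sum k_j=m$. By conjugacy,

$$g(k)=\sum_j(k_j/m)\,g(k+e_j).$$

Let $b$ be in the simplex. A Dirichlet vector with parameter $k+b$ can be written as $(1-T)X+TX'$, where $X$ and $X'$ are Dirichlet with parameters $k$ and $b$, $T$ is $\mathrm{Beta}(1,m)$, and the three are independent. By convexity,

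$$\varphi((1-T)X+TX')\le\sum_jX'_j\,\varphi((1-T)X+Te_j),$$

so $g(k+b)\le\sum_jb_j\,g(k+e_j)$.

Take $k=mP_mB$ and $b=B(Y_{m+1})$. By (5), $E_mb=k/m$. Thus $g(mP_mB)$, $m\ge n$, is a bounded supermartingale. It converges to $\varphi(P_\theta B)$, and (iii) follows. □

**4. Proof of Theorem 2.** Since $\mathscr G$ is separable in the supremum norm, almost every sample sequence satisfies $P_ng\to Pg$ and $P_n(gg')\to P(gg')$ for all $g,g'\in\mathscr G$. Fix such a sequence, consider those $n$ for which the posterior is proper, and set $Z(g)=\sqrt n(P_\theta-P_n)g$.

By Hoeffding's lemma, $\log P_\theta e^{us}\le uP_\theta s+u^2\|s\|_\infty^2/2$. Hence, by (4), once $\lambda_n\le\sqrt n$,

$$E_ne^{uZ(s)}\le\exp\big(\tfrac12+u^2\|s\|_\infty^2\big),\qquad s\in\mathscr S\text{ bounded}. \tag{6}$$

Let $g$ be in the linear span of $\mathscr G$. Choose $s,s'\in\mathscr S$ with $\|g-s\|_\infty=o(n^{-1/2})$ and $\|g^2-s'\|_\infty=o(1)$. Applying (6) to $s$ and $s'$, we see that the variance $v_\theta$ of $s$ under $P_\theta$ tends in posterior probability to the variance $v$ of $g$ under $P$.

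Replace $u$ by $-u/\sqrt n$ in (4) and expand the logarithm. Since $s$ is bounded, the remainder is uniform in $\theta$, and we get

$$E_n\exp\big(uZ(s)-u^2v_\theta/2+O(n^{-1/2})\big)\to1.$$

Here $v_\theta$ is bounded, and $e^{uZ(s)}$ is bounded in $L_2$ by (6). Consequently $E_ne^{uZ(g)}\to e^{u^2v/2}$. Thus the finite-dimensional laws converge.

Choose $\eta_n=o(n^{-1/2})$ with $\eta_n>\sup_{\mathscr G}d_n(g)$. Let $\mathscr G_n$ be a maximal $\eta_n$-separated subset of $\mathscr G$, and for $g\in\mathscr G_n$ choose $s_g\in\mathscr S$ within $\eta_n$ of $g$. Then $\|s_g-s_{g'}\|_\infty\le3\|g-g'\|_\infty$. By (6), the process $Z(s_g)$, $g\in\mathscr G_n$, has sub-Gaussian increments for a fixed multiple of the supremum distance.

By the entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.8], its expected modulus of continuity at $\varepsilon$ tends to zero with $\varepsilon$, uniformly in $n$. Each $Z(g')$, $g'\in\mathscr G$, is within $4\sqrt n\,\eta_n=o(1)$ of $Z(s_g)$ for a nearest $g\in\mathscr G_n$. Hence $Z$ is asymptotically equicontinuous on $\mathscr G$, which completes the proof. □

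**5. Proof of Theorem 3.** We first construct the coupling. The construction and Lemma 2 apply to any posterior on distributions on the line.

Let $\theta,Y_{n+1},\dots$ be as in Section 3, and let $U_{n+1},\dots$ be uniform variables independent of these and of each other. From now on $E_m$ also conditions on $U_{n+1},\dots,U_m$, which does not change $\bar P_m$. Let $\bar F_m$ be the distribution function of $\bar P_m$, and set

$$V_{m+1}=(1-U_{m+1})\bar F_m(Y_{m+1}-)+U_{m+1}\bar F_m(Y_{m+1}).$$

Given the past, $V_{m+1}$ is uniform, and $Y_{m+1}$ is almost surely the $V_{m+1}$-quantile of $\bar P_m$.

Set $Y_i^*=Y_i$ for $i\le n$. For $m\ge n$, let $Y^*_{m+1}$ be the $V_{m+1}$-quantile of the empirical distribution $P_m^*$ of $Y_1^*,\dots,Y_m^*$. The starred sequence is a Pólya urn, so $P_m^*$ converges almost surely to a Bayesian bootstrap $D$ [Blackwell and MacQueen (1973)]. Since the two draws use the same $V_{m+1}$, every left half-line $A$ satisfies

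$$E_m|1_A(Y_{m+1})-1_A(Y^*_{m+1})|=|\bar P_m(A)-P^*_m(A)|. \tag{7}$$

LEMMA 2. *Let $A$ be a left half-line, let $s^\pm$, $\lambda$ and $r$ satisfy* (1), *and let $z\ge r$ and $0<x\le z$. Let $\Omega$ be the event that*

$$|\bar P_ms^\pm-P_ms^\pm|\le\lambda/m \tag{8}$$

*for all $m\ge n$. On $\Omega$, except for an event of probability at most $4\exp(-x^2/(42z))$,*

$$|(P_\theta-P_n)s^+-(D-P_n)(A)|\le\frac{x+\lambda}n\quad\text{and}\quad|P_\theta(A)-D(A)|\le\frac{4z}n .$$

PROOF. Set $b=s^+-s^-$ and

$$X_m=P_mb,\qquad\xi_{m+1}=b(Y_{m+1})\in[0,3],$$

$$X'_m=P_ms^+-P_m^*(A),\qquad\xi'_{m+1}=s^+(Y_{m+1})-1_A(Y^*_{m+1})\in[-1,2].$$

Then $0\le X'_n\le X_n$ and $X_{m+1}-X_m=(\xi_{m+1}-X_m)/(m+1)$. Consequently

$$X_m=X_n+M_m+\sum_{l=n}^{m-1}\frac{E_l\xi_{l+1}-X_l}{l+1},\qquad M_m=\sum_{l=n}^{m-1}\frac{\xi_{l+1}-E_l\xi_{l+1}}{l+1},$$

and likewise with primes. The martingales $M$ and $M'$ have increments bounded by $3/n$. As long as (8) holds, the remaining sum is at most $2\lambda/n$ in absolute value for $X$, and at most $\lambda/n$ for $X'$.

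Let $\tau$ be the first $m\ge n$ at which (8) fails or $\max(|M_m|,|M'_m|)\ge x/n$. For $m<\tau$, it follows from (1) that $X_m$ and $|X'_m|$ are at most $2z/n$. Hence $\bar P_mb$ and $|E_m\xi'_{m+1}|$ are at most $3z/n$. By (7),

$$E_m|\xi'_{m+1}|\le\bar P_mb+|\bar P_m(A)-P_m^*(A)|\le2\bar P_mb+|E_m\xi'_{m+1}|\le9z/n .$$

Thus the conditional second moments of $\xi_{m+1}$ and $\xi'_{m+1}$ are at most $18z/n$. Each martingale, stopped at $\tau$, therefore has total conditional variance at most $18z/n^2$.

By Freedman (1975), a martingale that starts at zero, with increments bounded by $c$ and total conditional variance at most $v$, reaches $a>0$ with probability at most $\exp(-a^2/(2ca+2v))$. So the probability that either stopped martingale reaches $x/n$ in absolute value is at most

$$4\exp\big(-x^2/(6x+36z)\big)\le4\exp\big(-x^2/(42z)\big).$$

On the rest of $\Omega$ we have $\tau=\infty$. Letting $m\to\infty$ gives $|X'_\infty-X'_n|\le(x+\lambda)/n$, which is the first conclusion. It also gives $|P_\theta(A)-D(A)|\le|X'_\infty|+X_\infty\le4z/n$. □

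Under the hypothesis of (i), $\Omega$ has probability 1 by (5). Apply Lemma 2 with $x=z$ to the $2n$ half-lines $(-\infty,Y_i)$ and $(-\infty,Y_i]$, $i\le n$. Since $F_\theta$ is monotone and $D$ is constant between observations, (i) follows.

For $y\in[t_j,t_{j+1})$,

$$s_{j-q+1}\le1_{(-\infty,y)}\le1_{(-\infty,y]}\le s_{j+1}. \tag{9}$$

Each of these two steps differs from the indicators on at most $q$ knot intervals, and they differ from each other on at most $2q-1$. This gives the value of $r$ in (ii). The rest of (ii) follows from (i), with $z=r+84\log n$, and the theorem of Lo (1987).

By (9) and Theorem 1(i),

$$\beta(nF_n(y)-d)\preceq F_\theta(y)\preceq\beta(nF_n(y)+d).$$

For every integer $a$, the law $\beta(a)$ gives mass $\Pr(\mathrm{Bin}(n-1,p)<a)$ to $[p,1]$. Also, $Q_\theta(p)\le y$ if and only if $F_\theta(y)\ge p$. Hence $\Pi(Q_\theta(p)\le y)$ is at least $1-\alpha$ when $nF_n(y)\ge k+d$, and is less than $1-\alpha$ when $nF_n(y)<k-d$. This is the first assertion of (iii).

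If $F$ is continuous, then $c_i=\Pr(Y_{(i)}\ge Q(p))$ equals $\Pr(\mathrm{Bin}(n,p)<i)$. The coverage lies between $c_{k-d}$ and $c_{k+d}$, while $c_{k-1}\le1-\alpha\le c_{k+1}$. No binomial point probability exceeds $1/\sqrt{np(1-p)}$, so the second assertion follows. □

**6. Proof of Theorem 4.** We use the asymptotic equicontinuity of the empirical process: if $F$ is continuous and $h_n\to0$, then

$$\sup_{|y-y'|\le h_n}|(F_n-F)(y')-(F_n-F)(y)|=o_P(n^{-1/2}). \tag{10}$$

By Lo (1987), the same holds with $D-F_n$ in place of $F_n-F$.

In this section $c$ and $C$ are positive constants that depend only on $f$ and $q$. Since $J\to\infty$, we have $\delta\to0$. The next lemma rests on the idea behind the bounds of de Boor (1976) and Stone (1989).

LEMMA 3. *Set $\eta(\theta)=J\max_j|P_\theta B_j-PB_j|$. If $\eta(\theta)+\delta\le c$, then $\|f_\theta-f\|_\infty\le C(\eta(\theta)+\delta)$.*

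PROOF. Choose $g\in\mathscr S$ with $\|g-\log f\|_\infty=\delta$. For $\gamma\in\mathbb R^J$ set

$$\Phi_j(\gamma)=J\int B_j\exp\Big(g+\sum_k\gamma_kB_k\Big).$$

The map $\Phi$ is the gradient of a strictly convex function, so it is one-to-one. Write $\Phi(\gamma)=\Phi(0)+G\gamma+R(\gamma)$, where $G_{jk}=J\int B_jB_ke^g$.

The matrix $G$ is banded, and its eigenvalues lie in $[c,C]$ by the stability of the B-spline basis. The entries of $G^{-1}$ therefore decay geometrically away from the diagonal, uniformly in $J$ [Demko (1977)]. Hence $G^{-1}$ is bounded in the maximum norm. In that norm $R$ has Lipschitz constant at most $C\rho$ on the ball of radius $\rho\le1$.

By the contraction principle, every vector within a sufficiently small distance $\varepsilon$ of $\Phi(0)$ equals $\Phi(\gamma)$ for some $\gamma$ with $\max|\gamma_k|\le C\varepsilon$. The vector $(JP_\theta B_j)_j$ is within $\eta(\theta)+C\delta$ of $\Phi(0)$. Since $\Phi$ is one-to-one, the corresponding $\gamma$ is the coefficient vector of $\log f_\theta-g$. The result follows. □

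LEMMA 4. *Suppose that $u_n=\sqrt{J\log(J)/n}\to0$. Then $\eta(\hat\theta)=O_P(u_n)$ for the maximum-likelihood estimate $\hat\theta$, and $\eta(\theta)=O_P(u_n+J\lambda/n)$ for a posterior draw.*

PROOF. By Bernstein's inequality, $J\max_j|P_nB_j-PB_j|=O_P(u_n)$. The likelihood equations state that $P_{\hat\theta}s=P_ns$ for $s\in\mathscr S$, which gives the first assertion.

Now $\lambda(B_j)\le2\lambda$, and $\log P_\theta e^{uB_j}\le(e^u-1)P_\theta B_j$ because $0\le B_j\le1$. By (4) and Markov's inequality, with posterior probability at least $1-2/J$,

$$unP_nB_j-(e^u-1)nP_\theta B_j\le2u_n\lambda+2\log J\quad\text{for }u=\pm u_n\text{ and all }j .$$

These inequalities imply that

$$|P_\theta B_j-P_nB_j|\le C\big(u_nP_nB_j+\lambda/n+\log(J)/(nu_n)\big),$$

and the second assertion follows. □

Lemmas 3 and 4 yield (iii). In proving (i) and the coupling in (ii), we may pass to subsequences and assume that either $J/\sqrt n\to\infty$ or $J=O(\sqrt n)$.

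In the first case, (10) shows that the largest number $N$ of observations in a knot interval is $o_P(\sqrt n)$. By (9) and the likelihood equations, $\|\hat F-F_n\|_\infty\le qN/n$. The coupling is given by Theorem 3.

Suppose that $J=O(\sqrt n)$, and let $y\in[t_j,t_{j+1})\cap[0,1]$. On $[0,1]$, the step $s_{j+1}$ is an average of indicators of left half-lines with endpoints within $C/J$ of $y$. Thus, by (10), uniformly in $y$,

$$|F_\theta(y)-F_n(y)-(P_\theta-P_n)s_{j+1}|\le CJ^{-1}\|f_\theta-f\|_\infty+o_P(n^{-1/2}). \tag{11}$$

By Lemmas 3 and 4, the right side is $o_P(n^{-1/2})$, both for $\hat\theta$ under the hypothesis of (i) and for a posterior draw under those of (ii). Since $(P_{\hat\theta}-P_n)s_{j+1}=0$, this proves (i).

With probability tending to one, the number $r$ of Theorem 3(ii) is at most $z=Cn/J$. Set $x=\sqrt{84z\log J}$. Then $x=o(\sqrt n)$, and $x\le z$ for large $n$. Choose a point $y_j$ in each knot interval, and apply Lemma 2 to $(-\infty,y_j]$ with the steps in (9). The exceptional events have total probability at most $4/J$, so

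$$\max_j|(P_\theta-P_n)s_{j+1}-(D-F_n)(y_j)|=o_P(n^{-1/2}).$$

Together with (11) and the equicontinuity of $D-F_n$, this gives $\|F_\theta-D\|_\infty=o_P(n^{-1/2})$.

The Bernstein–von Mises property now follows from Lo (1987). Since $f$ is continuous and positive on $[0,1]$, the inverse map is Hadamard differentiable at $F$, tangentially to continuous functions, as a map into the bounded functions on $(0,1)$ [van der Vaart and Wellner (1996), Lemma 3.9.23]. Applying the delta method to $F_\theta$ and to $F_n$, we get

$$\big\|Q_\theta-Q_n+(F_\theta-F_n)(Q)/f(Q)\big\|_\infty=o_P(n^{-1/2}).$$

This completes the proof of (ii). □

**7. Proof of Theorem 5.** For a continuous piecewise-linear function $s$ on $[0,1]$, set

$$|s|_H^2=\sigma^{-2}\int(s')^2,\qquad\zeta(s)=\sigma^{-2}\int s'\,d\theta .$$

Thus $\zeta(s)$ is a finite linear combination of increments of $\theta$. The Cameron–Martin formula takes the place of (4):

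$$E_m\exp\big(umP_ms-m\log P_\theta e^{us}-u\zeta(s)-u^2|s|_H^2/2\big)=1. \tag{12}$$

Differentiation at $u=0$ gives

$$m(\bar P_ms-P_ms)=-E_m\zeta(s). \tag{13}$$

LEMMA 5. *Let $V$ and $G$ be Lipschitz functions on $C[0,1]$, with $V$ convex. Suppose that $|G(\theta+s)-G(\theta)|\le\ell|s|_H$ for all $\theta$ and all piecewise-linear $s$. Under the law having density proportional to $e^{-V}$ with respect to the prior, $\operatorname{var}G\le\ell^2$. If $G$ is linear, then also $Ee^{u(G-EG)}\le e^{u^2\ell^2/2}$.*

PROOF. For a law on Euclidean space having a log-concave density with respect to the standard normal law, $\operatorname{var}G\le E|\nabla G|^2$ [Brascamp and Lieb (1976), Theorem 4.1]. Apply this with $\theta$ replaced by its piecewise-linear interpolant on a grid, and let the mesh tend to zero. Dominated convergence applies because $\|\theta\|_\infty$ has all exponential moments.

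If $G$ is linear, then $V-uG$ is convex. So the second derivative of $\log Ee^{uG}$ is at most $\ell^2$ for every $u$. □

Let $\bar f=E_nf_\theta$. For $0\le x\le\sqrt n$, set

$$\phi(x)=\bar f(x/\sqrt n),\qquad H(x)=\sqrt n\,F_n(x/\sqrt n),\qquad w(x)=\int_0^x\phi-H(x).$$

Then $\|w\|_\infty=\sqrt n\,\|\bar F_n-F_n\|_\infty$. Almost surely $w(0)=w(\sqrt n)=0$. The function $w$ is right-continuous and jumps only downward.

LEMMA 6. *For $0\le x<x'\le\sqrt n$,*

$$\Big|\log\frac{\phi(x')}{\phi(x)}-\sigma^2\int_x^{x'}w\Big|\le\sigma^2n^{-1/4}(1+x'-x).$$

PROOF. Set $y=x/\sqrt n$, $y'=x'/\sqrt n$ and $h=y'-y$. Apply (13) with $m=n$ to $s(t)=\int_y^{y'}1\{t\le v\}\,dv$. This gives

$$E_n[\theta(y')-\theta(y)]=\sigma^2\int_x^{x'}w .$$

Let $Z$ be $\theta(y')-\theta(y)$ minus this mean, and set $\psi(t,u)=\log E_n[f_\theta(y)^te^{uZ}]$ for $t,u\in[0,1]$. The quantity to be bounded is $|\psi(1,1)-\psi(1,0)|$.

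The second derivatives of $\psi$ are covariances under tilted posteriors. Lemma 5 applies to these laws, because $\log f_\theta(y)$ and the log-likelihood are concave in $\theta$. We can take $\ell=\sigma$ for $\log f_\theta(y)$ and $\ell=\sigma\sqrt h$ for $Z$. Hence $|\psi_{tu}|\le\sigma^2\sqrt h$ and $0\le\psi_{uu}\le\sigma^2h$. Since $\psi_u(0,0)=0$,

$$|\psi_u(1,u)|\le2\sigma^2\sqrt h=2\sigma^2n^{-1/4}\sqrt{x'-x},$$

which yields the result. □

LEMMA 7. *Condition* (2) *holds if and only if $\|w\|_\infty=o_P(1)$.*

PROOF. Let $M$ be a bound on the density of $P$. Suppose first that $\|w\|_\infty=o_P(1)$, and let $I$ and $I'$ be adjacent subintervals of $[0,1]$ of length $n^{-1/2}$. By Lemma 6, $\bar P_n(I')/\bar P_n(I)=1+o_P(1)$. By (10), $\sqrt n\,\bar P_n(I)=\sqrt n\,P(I)+o_P(1)$, and likewise for $I'$. These relations are uniform in the intervals, and $\sqrt n\,P(I)\le M$. Thus (2) holds along $h=n^{-1/2}$. Since $F$ is Lipschitz, it holds as stated.

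Suppose conversely that (2) holds. Given $L\ge1$ and $0<\eta\le1$, the following is true with probability tending to one: for each $x_1\in[0,\sqrt n]$ there is an $a\in[0,M]$ such that

$$|H(x)-H(x_1)-a(x-x_1)|\le\eta\quad\text{for }|x-x_1|\le L,\ 0\le x\le\sqrt n. \tag{14}$$

Indeed, by (10) it suffices to verify this for $\sqrt n\,F(x/\sqrt n)$ in place of $H$. These functions are nondecreasing and have Lipschitz constant $M$. By (2), every local uniform limit of their centered translates has vanishing second differences and hence is linear. The Arzelà–Ascoli theorem now gives (14). Summing (14) over unit intervals, we also get

$$H(x')-H(x)\le(M+1)(x'-x)+1,\qquad x<x'. \tag{15}$$

Fix $0<\varepsilon\le1$ and set $\kappa=\sigma^2\varepsilon/2$. Choose $L_1\ge1$ with $(M+1)e^{-\kappa L_1}/\kappa\le\varepsilon/4$, and set $c=\varepsilon/(4L_1)$. Next choose $L\ge L_1$ such that

$$e^{-1}c\,(e^{\kappa l}-1)/\kappa\ge(M+1)l+1\quad\text{for }l\ge L. \tag{16}$$

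Finally, choose $\eta\in(0,\varepsilon)$ so small that, for all $a\in[0,M]$, we have $e^{-\eta}(a+c)\ge a$ and

$$L_1[e^\eta(a+c)-a]+\eta+e^\eta\varepsilon/4<\varepsilon. \tag{17}$$

Suppose that (14) holds and that $\sup w>2\varepsilon$. Since $w$ vanishes at both ends and jumps only downward, there are $x_0<x_1<x_2$ such that

$$w(x_1)=2\varepsilon,\qquad w(x_0)\le\varepsilon,\qquad w(x_2)\le\varepsilon,\qquad w>\varepsilon\text{ on }(x_0,x_2).$$

For large $n$, Lemma 6 gives

$$\phi(x')\ge e^{-\eta+\kappa(x'-x)}\phi(x),\qquad x_0\le x\le x'\le x_2. \tag{18}$$

Let $a$ correspond to $x_1$ in (14), and set $l=\min(L_1,x_1-x_0)$. By (14), (18) and the monotonicity of $H$,

$$\varepsilon\le w(x_1)-w(x_0)\le e^\eta\phi(x_1)\big(l+e^{-\kappa L_1}/\kappa\big)-al+\eta .$$

In view of (17), this forces $\phi(x_1)>a+c$.

Now set $l'=x_2-x_1$. If $l'\le L$, then by (14) and (18),

$$w(x_2)-w(x_1)\ge l'[e^{-\eta}(a+c)-a]-\eta>-\varepsilon .$$

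If $l'>L$, then $w(x_2)-w(x_1)\ge0$ by (15), (16) and (18). Either case contradicts $w(x_2)\le\varepsilon$.

Thus $\sup w\le2\varepsilon$ with probability tending to one. The prior on densities and condition (2) are invariant under $y\mapsto1-y$, so the same bound holds for $-w$. □

LEMMA 8. *If $\|w\|_\infty=o_P(1)$, the coupling of Section 5 satisfies $\|F_\theta-D\|_\infty=o_P(n^{-1/2})$. Conversely, the Bernstein–von Mises property implies that $\|w\|_\infty=o_P(1)$.*

PROOF. Set $h=n^{-3/4}$. For real $y$, define the ramp $g_y$ on $[0,1]$ by $g_y(t)=h^{-1}\int_y^{y+h}1\{t\le v\}\,dv$. Then

$$g_{y-h}\le1_{(-\infty,y)}\le1_{(-\infty,y]}\le g_y,\qquad|g_y|_H^2\le n^{3/4}/\sigma^2. \tag{19}$$

By (10) and the boundedness of the density, $N=\sup_ynP_n(g_y-g_{y-h})$ is $o_P(\sqrt n)$.

Suppose that $\|w\|_\infty=o_P(1)$. By (13), $|E_n\zeta(g_y)|\le\sqrt n\,\|w\|_\infty$. By Lemma 5 and Doob's maximal inequality, given the sample,

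$$\Pr\Big(\sup_{m\ge n}|E_m\zeta(g_y)-E_n\zeta(g_y)|>n^{2/5}\Big)\le2\exp(-\sigma^2n^{1/20}/2).$$

Set $\lambda=\sqrt n\,\|w\|_\infty+n^{2/5}$. By (13), with probability tending to one, (8) holds for all $m\ge n$ and for all the ramps $g_{Y_i}$ and $g_{Y_i-h}$, $i\le n$.

Apply Lemma 2 with $x=z=N+2\lambda$ to the $2n$ half-lines ending at the observations. Outside further events of total probability at most $8ne^{-z/42}=o(1)$, we get $\|F_\theta-D\|_\infty\le4z/n=o_P(n^{-1/2})$.

For the converse, set $Z_y=\sqrt n(P_\theta-P_n)g_y$. By (12) and Hoeffding's lemma, the posterior second moment of $\sqrt n\,Z_y+\zeta(g_y)$ is at most $n/4+|g_y|_H^2$. By Lemma 5, the posterior variance of $\zeta(g_y)$ is at most $|g_y|_H^2$. Hence, for large $n$, the posterior variance of $Z_y$ is at most 1 for all $y$.

Now $Z_y$ is an average of $\sqrt n(F_\theta-F_n)$ over $[y,y+h]$. Under the Bernstein–von Mises property, its posterior law is therefore within $o_P(1)$, uniformly in $y$, of a centered normal law with variance at most $1/4$. Weak convergence of laws with bounded variances implies convergence of their means. Consequently

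$$\sup_y\sqrt n\,|(\bar P_n-P_n)g_y|=\sup_y|E_nZ_y|=o_P(1).$$

By (19), $\|w\|_\infty$ exceeds this supremum by at most $N/\sqrt n=o_P(1)$. □

Theorem 5 follows from Lemmas 7 and 8 and the theorem of Lo (1987). □
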